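# Learning one-hidden-layer neural networks from distant Gaussian clusters: how many clusters offset large means?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A one-hidden-layer sigmoid network can become harder to learn when the means of its Gaussian mixture inputs move away from the origin. This paper determines how much of that loss is unavoidable. Suppose that the mixture has $L$ components, that every mean has norm at least $R$, and that the weights and directions of the components are as favorable as possible. We prove that, in high dimension and at small target error, the minimax sample complexity is that of standard Gaussian inputs multiplied by a factor of order
$$\Big(1+\frac{\min\{R,L\}^2}{L}\Big)\exp\Big(2R\sin\frac{\pi}{2L}\Big).$$
The loss is thus exponential in $R/L$ for $L\le R$, of order $R^2/L$ for $R\le L\le R^2$, and bounded for $L\ge R^2$. It is attained by regular fans of means in orthogonal planes. The converse rests on a strengthening of the zone theorem for spheres. We also characterize the best arrangement when each weight and each norm is prescribed.

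**Index Terms**—Gaussian mixture model, sample complexity, neural networks, minimax lower bound, plank problem

## I. Introduction

Neural networks are often trained on clustered data, and the position of the clusters affects how much data is needed. The teacher-student model makes this effect precise: an unknown network generates the labels, and the learner must recover its weights.

One line of work takes the inputs to be standard Gaussian. Recovery guarantees are known for one-hidden-layer networks [3], including those with binary labels [4], and the sample complexity of a single sigmoid neuron is studied in [5]. Score functions extend the underlying tensor methods to other known densities [6]. For Gaussian mixtures with weights $\lambda$ and means $M$, Li, Zhang and Wang [1] give a sufficient sample size proportional to $\mathcal B(\lambda,M)\,d\log^2 d$. Their factor $\mathcal B$ increases with the magnitude of every entry of every mean, and it diverges with them. The analysis is extended to general covariances in [2]. In the other direction, a random shift of the mean can make single-index models easier for gradient methods [7].

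These sufficient conditions leave a basic question open. *If every cluster is far from the origin, how fast must the sample complexity grow, and can more clusters compensate?* A distant cluster is informative about a neuron only if it lies near that neuron's decision boundary. The means should therefore be placed so that every hyperplane through the origin passes near many of them.

This leads to the covering of a sphere by zones. Jiang and Polyanskii [8] proved that covering zones have total width at least $\pi$, and polynomial proofs followed [9]–[11]. More recently, Martínez and Ortega-Moreno [12] proved the strong polarization inequality, which Galicer, Ortega-Moreno and Pinasco [13] extended to unequal weights. Neither result directly gives the answer for all $L$ and $R$. The zone theorem has the right exponent but misses the factors $L$ and $R^2/L$. Strong polarization gives the right lower bound for $L\ge R$, but it guarantees a margin of $1/L$ instead of $\sin(\pi/2L)$, an exponential loss for $L\ll R$.

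**Contributions:** To our knowledge, the best placement of the means has not been studied before. Our results are as follows.

1. **The unavoidable cost of large means:** We determine it up to a constant factor for all $L$ and $R$ in high dimension, and we give a mixture that attains it.
2. **Prescribed weights and norms:** One scalar equation determines the cost of the best arrangement, up to a constant rescaling of the norms. The cost is bounded exactly when $\sum_l\min\{\lambda_l,\sqrt{\lambda_l}/\|\mu_l\|\}$ is bounded away from zero.
3. **A stronger zone theorem:** A single unit vector attains the sharp margins of the zone theorem and also limits the number of zones that come close to it.

**Notations:** $[K]=\{1,\dots,K\}$, and $e_i$ is the $i$-th standard basis vector. The norm $\|\cdot\|$ is Euclidean, and $\delta_i(W)$ is the $i$-th largest singular value of $W$. For a vector $q$ of weights, $q(S)=\sum_{l\in S}q_l$. The contraction of a tensor $Q$ with vectors $a_1,\dots,a_k$ is $Q(a_1,\dots,a_k)$. The variable $G$ is standard normal. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

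## II. Problem Formulation

We use the model of [1]. The input and the label $y\in\{0,1\}$ satisfy
$$x\sim\sum_{l=1}^L\lambda_l\,\mathcal N(\mu_l,I_d),\qquad \mathbb P(y=1\mid x)=H(W^*;x):=\frac1K\sum_{j=1}^K\phi(w_j^{*\top}x),$$
where $\lambda_l\ge0$, $\sum_l\lambda_l=1$, $M=(\mu_1,\dots,\mu_L)$ and $\phi(u)=1/(1+e^{-u})$.

To give the size of the means a fixed scale, we normalize the neurons. The teacher belongs to the set $\mathcal W_\kappa$ of $d\times K$ matrices with unit columns and $\delta_1(W)/\delta_K(W)\le\kappa$. Throughout,
$$K\ge2,\qquad d\ge2(L+K+16).$$
The error $\operatorname{dist}(W,W')$ is the minimum of $\max_j\|w_j-w'_{\sigma(j)}\|$ over permutations $\sigma$ of $[K]$.

**Definition 1.** The sample complexity $n_{\rm sc}(\lambda,M,\epsilon)$ is the least $n$ for which some estimator, given the mixture and $n$ independent samples, has error at most $\epsilon$ with probability at least $3/4$ for every $W^*\in\mathcal W_\kappa$.

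Our problem is to minimize $n_{\rm sc}$ over all mixtures with $\|\mu_l\|\ge R$ for every $l$. The mixture will enter only through
$$\Psi(\lambda,M):=\min_{\|w\|=1}\ \sum_{l=1}^L\lambda_l\,e^{-2|w^\top\mu_l|}\in(0,1].$$
Here $e^{-2|b|}$ is the order of the squared slope of the sigmoid at $b$. Standard Gaussian inputs have $\Psi=1$.

## III. Algorithm

Algorithm 1 places the means in $J$ orthogonal planes, with a fan of $N$ equally spaced directions in each plane.

**Algorithm 1: Placement of the means**

1. Given $L$ and $R>0$, set $N=\min\{L,\lceil R^2/L\rceil\}$ and $J=\lfloor L/N\rfloor$.
2. For each $f\in[J]$ and $i\in[N]$, put a component of weight $1/(JN)$ at $R\big(\cos\frac{\pi i}{N}\,e_{2f-1}+\sin\frac{\pi i}{N}\,e_{2f}\big)$.
3. Give the remaining $L-JN$ components weight zero and any means of norm $R$.

The teacher is estimated from the score-function tensors of [6], [1], kept separate for each component. Let $p_l$ be the density of $\mathcal N(\mu_l,I_d)$, let $p=\sum_l\lambda_lp_l$, and let $m_k(b)=\mathbb E\,\phi^{(k)}(b+G)$.

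**Definition 2.** For $2\le k\le5$ and $l\in[L]$,
$$Q_{k,l}(W):=\int\nabla_x^kH(W;x)\,p_l(x)\,dx=\frac1K\sum_{j=1}^Km_k(w_j^\top\mu_l)\,w_j^{\otimes k}.$$
A *test* $\tau$ consists of an order $k\in\{2,\dots,5\}$ and unit vectors $s\in\mathbb R^L$ and $a_1,\dots,a_k\in\mathbb R^d$. Its value and its statistic are
$$T_\tau(W)=\sum_ls_l\sqrt{\lambda_l}\,Q_{k,l}(W)(a_1,\dots,a_k),$$
$$Z_\tau=\frac{(-1)^ky}{p(x)}\sum_ls_l\sqrt{\lambda_l}\,\nabla^kp_l(x)(a_1,\dots,a_k).$$

Subroutine 1 matches these values using the median-of-means method [14]. It serves to establish the sample complexity and does not run in polynomial time.

**Subroutine 1: Estimation of the teacher**

1. Fix minimal $1/12$-nets of the unit spheres of $\mathbb R^L$ and $\mathbb R^d$. Let $\mathcal T$ be the set of tests whose vectors lie in these nets.
2. Form $200d$ disjoint blocks of $\lfloor n/(200d)\rfloor$ samples. For $\tau\in\mathcal T$, let $\widehat T_\tau$ be the median of the block averages of $Z_\tau$.
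3. Return a minimizer $\widehat W$ of $\max_{\tau\in\mathcal T}|T_\tau(W)-\widehat T_\tau|$ over $\mathcal W_\kappa$.

## IV. Theoretical results

Theorem 1 states that no choice of weights and directions beats Algorithm 1 by more than a constant factor. All proofs are in the Appendix.

**Theorem 1.** *For $R>0$, let*
$$\Gamma=\Gamma(L,R):=\Big(1+\frac{\min\{R,L\}^2}{L}\Big)\exp\Big(2R\sin\frac{\pi}{2L}\Big).$$
*Every mixture with $\min_l\|\mu_l\|\ge R$ has $\Psi\le C/\Gamma$, and the mixture of Algorithm 1 has $\Psi\ge c/\Gamma$. Moreover, for $0<\epsilon\le\frac14(\log e\Gamma)^{-1/2}$,*
$$c\,\Gamma\,\frac{K^2d}{\epsilon^2}\ \le\ \inf_{\lambda,\,M:\ \min_l\|\mu_l\|\ge R}n_{\rm sc}(\lambda,M,\epsilon)\ \le\ C\kappa^{12}\,\Gamma\,\frac{K^2d}{\epsilon^2}.\tag{1}$$
*For every $\epsilon\le1/4$, the bounds hold with $\Gamma^{1-9\epsilon^2}$ in place of $\Gamma$ on the left.*

**Remark 1:** For $R\ge1$ there are three regimes.

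| Number of components | Order of $\Gamma$ | Optimal arrangement |
|---|---|---|
| $L\le R$ | $L\,e^{2R\sin(\pi/2L)}$ | one planar fan |
| $R\le L\le R^2$ | $R^2/L$ | about $(L/R)^2$ orthogonal fans |
| $L\ge R^2$ | $1$ | orthogonal means |

The sample complexity must diverge with the means when $L$ is fixed. It need not grow at all when $L$ keeps pace with $R^2$.

**Remark 2:** The middle regime balances two effects. A unit vector has typical projection at most $1/\sqrt J$ on $J$ orthogonal planes, which reduces the effective radius to $R/\sqrt J$. A fan of $N\approx R/\sqrt J$ means then has an unsaturated member, but that member carries only a fraction $1/N$ of the fan's samples. The constraint $JN\approx L$ gives $N\approx R^2/L$.

The passage from $\Psi$ to sample sizes uses the following reduction. In particular, it shows that standard Gaussian inputs need $\Theta(K^2d/\epsilon^2)$ samples for fixed $\kappa$.

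**Proposition 1.** *For every mixture and $0<\epsilon\le1/4$,*
$$\frac{c\,K^2d}{\epsilon^2\,\Psi^{1-9\epsilon^2}}\le n_{\rm sc}(\lambda,M,\epsilon)\le\frac{C\kappa^{12}K^2d}{\epsilon^2\,\Psi}.$$
*The lower bound holds already for orthonormal teachers. The upper bound is attained by Subroutine 1.*

The converse in Theorem 1 needs a neuron that is as far as possible from its nearest cluster and also has few clusters nearby. The next lemma provides it.

**Lemma 1.** *Let $u_1,\dots,u_L$ be unit vectors in $\mathbb R^d$, $d\ge2$, and let $q_1,\dots,q_L>0$ sum to $1$. There is a unit vector $w$ such that the numbers $t_l=|w^\top u_l|$ satisfy both*

*(i) $t_l\ge\sin(\pi q_l/2)$ for every $l$;*

*(ii) $\big(\sum_{l\in S}t_l^2\big)^{1/2}\ge q(S)/32$ for every $S\subseteq[L]$.*

**Remark 3:** Part (i) alone is the zone theorem [8]. Part (ii) alone follows, with constant $1$, from [13] and the Cauchy–Schwarz inequality. The new point is that one vector satisfies both.

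Now suppose that the weights $\lambda_l>0$ and the norms $R_l=\|\mu_l\|>0$ are prescribed. Let $\Psi_{\max}$ be the maximum of $\Psi$ over the directions of the means. Put $\omega(s)=\sqrt s$ for $s\le1$ and $\omega(s)=1+\frac12\log s$ for $s\ge1$, and define
$$F(\psi)=\sum_{l=1}^L\min\Big\{\frac{\lambda_l}{\psi},\ \frac{\omega(\lambda_l/\psi)}{R_l}\Big\},\qquad\psi>0.$$

**Theorem 2.** *If $F(\psi)\le1/2$, then $\Psi_{\max}\le\psi$. If $F(\psi)\ge7$, then $\Psi_{\max}\ge\psi/100$.*

**Remark 4:** The function $F$ decreases continuously from $\infty$ to $0$. Let $F(\psi_0)=1/2$. Dividing $\psi$ and every $R_l$ by $14$ multiplies $F$ by at least $14$. Hence
$$\Psi_{\max}(\lambda,(R_l))\ \le\ \psi_0\ \le\ 1400\,\Psi_{\max}(\lambda,(R_l/14)).$$

Corollary 1 identifies the weights and norms that are compatible with a bounded loss.

**Corollary 1.** *Let $\Phi=\sum_l\min\{\lambda_l,\sqrt{\lambda_l}/R_l\}$. Then $e^{-14/\Phi}/100\le\Psi_{\max}\le2\Phi$.*

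## V. Examples

### A. Means with entries of order one

This scaling is used in the experiments of [1], and it gives $R=\Theta(\sqrt d)$. Fix $K$, $\kappa$ and $\epsilon\le1/4$. By Theorem 1, a sample size polynomial in $d$ is achievable exactly when $L=\Omega(\sqrt d/\log d)$. A sample size linear in $d$ is achievable exactly when $L=\Omega(d)$.

Centered data do not avoid the loss. Splitting each component evenly between $\mu_l$ and $-\mu_l$ gives a mixture with mean zero and the same $\Psi$.

### B. Orthogonal means

Take equal weights and $\mu_l=Re_l$. Jensen's inequality gives $\Psi\ge e^{-2R/\sqrt L}$, and $w=L^{-1/2}\sum_le_l$ gives equality. At $L=R$, orthogonal means therefore have $1/\Psi=e^{2\sqrt R}$, while a planar fan has $1/\Psi=O(R)$.

### C. Enlarging an entry can help

Take two equal weights, $\mu_1=r(e_1+e_2)$ and $\mu_2=r(2e_1-te_2)$. Up to a factor of $2$, $\Psi$ equals $e^{-2\Delta}$, where $\Delta=\max_{\|w\|=1}\min_l|w^\top\mu_l|$. This $\Delta$ is the larger of the distances from the origin to the two segments $[\mu_1,\pm\mu_2]$. It equals $\sqrt2\,r$ at $t=0$ and $3r/\sqrt5$ at $t=1$.

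For small $\epsilon$, enlarging one entry thus reduces the sample complexity by a factor $e^{\Omega(r)}$. The entrywise monotonicity of the sufficient sample size in [1] does not carry over to the minimax sample complexity.

## VI. Conclusion

We determined the least cost of learning a one-hidden-layer sigmoid network from $L$ Gaussian clusters at distance at least $R$ from the origin. About $R$ well-placed clusters remove the exponential cost, and about $R^2$ remove the cost altogether. The results concern the worst teacher with unit-norm neurons, a known mixture, and unrestricted computation. They also assume $d\ge2(L+K+16)$. The case of many more clusters than dimensions is not treated here.

## Appendix

### A. Proof of Lemma 1

We use [11, Theorem 1.1], which builds on [9], [10]:

*If a real polynomial of degree $D$ does not vanish identically on the unit sphere, then every maximizer of its absolute value on the sphere is at angular distance at least $\pi/(2D)$ from its zeros on the sphere.*

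The device of cutting a zone into thin parallel strips is also taken from [11]. The additional step is to evaluate the resulting polynomial at a random complex point.

Both conclusions pass to limits of $(q,w)$. By compactness we may assume that $q_l=k_l/D$ with positive integers $k_l$. Fix $0<h<\pi/(2D)$, put $\beta_{l,i}=(2i-1-k_l)h$, and let $w$ maximize $|P|$ on the unit sphere, where
$$P(x)=\prod_{l=1}^L\prod_{i=1}^{k_l}\big(u_l^\top x-\sin\beta_{l,i}\big).$$
By the quoted theorem, the latitude $\arcsin(u_l^\top w)$ differs from every $\beta_{l,i}$ by more than $h$. The intervals $[\beta_{l,i}-h,\beta_{l,i}+h]$ cover $[-k_lh,k_lh]$. Therefore
$$t_l>\sin(k_lh)\ge|\sin\beta_{l,i}|\quad\text{for all }l,i.\tag{2}$$

Let $z\perp w$ be real, and write $z=v\sinh\tau$ with $\tau\ge0$ and a unit vector $v\perp w$. The function $U(\theta)=P(w\cos\theta+v\sin\theta)/P(w)$ is a trigonometric polynomial of degree at most $D$, bounded by $1$ on the real line. Apply the maximum principle to $e^{\mathrm iD\theta}U(\theta)$, which is a polynomial in $e^{\mathrm i\theta}$. This gives
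$$\frac{|P(w\cosh\tau+\mathrm iz)|}{|P(w)|}=|U(\mathrm i\tau)|\le e^{D\tau}\le e^{D\|z\|}.$$
By (2), $|u_l^\top w\cosh\tau-\sin\beta_{l,i}|\ge|u_l^\top w-\sin\beta_{l,i}|$, and the right side is at most $2t_l$. Comparing the factors of $P$ one by one yields
$$\sum_l\frac{q_l}{2}\log\Big(1+\frac{(u_l^\top z)^2}{4t_l^2}\Big)\le\|z\|.\tag{3}$$

Fix $S$. If $t_l\ge1/2$ for some $l\in S$, then (ii) is immediate. Otherwise take independent uniform signs $\xi_l$ and set
$$z=\sum_{l\in S}\xi_l\,t_l\big(u_l-(u_l^\top w)w\big).$$
Then $z\perp w$ and $\mathbb E\|z\|\le(\sum_{l\in S}t_l^2)^{1/2}$. For $l\in S$, the number $u_l^\top z$ is $\xi_lt_l(1-t_l^2)$ plus a term independent of $\xi_l$. Hence $|u_l^\top z|\ge3t_l/4$ with probability at least $1/2$. Taking expectations in (3),
$$\Big(\sum_{l\in S}t_l^2\Big)^{1/2}\ge\frac{q(S)}4\log\frac{73}{64}\ge\frac{q(S)}{32}.$$
Finally, let $h\uparrow\pi/(2D)$ and take a limit point of the maximizers. It satisfies (ii), and by (2) it satisfies (i). ∎

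### B. Proof of Theorem 1

**The construction.** Let $w$ be a unit vector whose projection on the $f$-th plane has length $\rho_f$. Some mean in that plane satisfies $|w^\top\mu|\le\rho_fR\sin(\pi/2N)$. The average of the $\rho_f$ is at most $J^{-1/2}$, so Jensen's inequality gives
$$\Psi\ge\frac1N\exp\Big(-\frac{2R}{\sqrt J}\sin\frac{\pi}{2N}\Big).$$
We always have $N\le1+\min\{R,L\}^2/L$. If $N=L$, then $J=1$ and $\Psi\ge1/\Gamma$. Otherwise $N\ge R^2/L$ and $J\ge L/(2N)$. The exponent then has magnitude at most $\pi R\sqrt{2/(NL)}\le\pi\sqrt2$, so $\Psi\ge c/\Gamma$.

**The converse.** For $L=1$ we have $\Psi\le e^{-2R}\le2/\Gamma$. Let $L\ge2$. Apply Lemma 1 to $u_l=\mu_l/\|\mu_l\|$ with
$$q_l=\frac{1-\alpha}{L}+\alpha\lambda_l,\qquad\alpha=\min\Big\{\frac12,\frac L{2R}\Big\}.$$
Then all $t_l$ are positive and $\Psi\le\sum_l\lambda_le^{-2Rt_l}$.

Every set $S$ satisfies $q(S)\ge|S|/(2L)$. By the AM–GM inequality it also satisfies $q(S)^2\ge2\alpha\lambda(S)|S|/L$. For $S_t=\{l:t_l\le t\}$, part (ii) gives $q(S_t)^2\le1024\,|S_t|\,t^2$. Thus
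$$|S_t|\le CL^2t^2,\qquad\lambda(S_t)\le CLt^2/\alpha.\tag{4}$$
For any $t_0\ge0$ it follows that
$$\sum_{l:\,t_l>t_0}\lambda_le^{-2Rt_l}\le\int_{t_0}^\infty2Re^{-2Rt}\lambda(S_t)\,dt\le\frac{CL}{\alpha}\Big(t_0+\frac1R\Big)^2e^{-2Rt_0}.\tag{5}$$

Suppose $R\le L$. Then $\alpha=1/2$, and (5) with $t_0=0$ gives $\Psi\le\min\{1,CL/R^2\}$. The exponential factor in $\Gamma$ is at most $e^\pi$, so $\Psi\le C/\Gamma$.

Suppose $R>L$. Put $\theta_0=\pi/(2L)$ and $E=L^{-1}e^{-2R\sin\theta_0}$, so that $E\le2/\Gamma$. With $t_0=2/L$, the right side of (5) is at most
$$\frac CL\cdot\frac RL\,e^{-4R/L}\le\frac CL\,e^{-\pi R/L}\le CE.$$
By (4), at most $C$ indices have $t_l\le2/L$. It remains to bound each of their terms by $CE$. Write $z_l=L\lambda_l$. By (i), $t_l\ge\sin\theta_l$, where
$$\theta_l=\frac{\pi q_l}2=\theta_0+\frac{\pi(z_l-1)}{4R}.$$

- If $z_l\le1$, then $2Rt_l\ge2R\sin\theta_0-\pi/2$. The term is at most $e^{\pi/2}E$.
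- If $z_l>1$, we use $\theta_0\le\pi/4$ and $\theta_l\le\pi/2$. By concavity, the chord of the sine over $[\theta_0,\theta_l]$ is at least as steep as the chord over $[\pi/4,\pi/2]$, whose slope exceeds $1/\pi$. Hence $2Rt_l\ge2R\sin\theta_0+(z_l-1)/2$. The term is at most $z_le^{-(z_l-1)/2}E\le2E$.

This proves $\Psi\le C/\Gamma$. The sample bounds follow from Proposition 1, since $\Gamma^{9\epsilon^2}\le e$ in the range of (1). ∎

### C. Proof of Theorem 2 and Corollary 1

Write $s_l=\lambda_l/\psi$ and $u_l=\mu_l/R_l$.

**Upper bound.** We use [13, Theorem 1]:

*For unit vectors $u_l$ and positive $q_l$ summing to $1$, some unit vector $w$ satisfies $\sum_lq_l^2/(w^\top u_l)^2\le1$.*

By normalization, the same holds when the $q_l$ sum to at most $1$.

Suppose $F(\psi)\le1/2$, and let $A=\{l:s_l\le\omega(s_l)/R_l\}$. Then $\lambda(A)\le\psi/2$. The numbers $q_l=2\omega(s_l)/R_l$ for $l\notin A$ sum to at most $1$. Choose $w$ as above and put $x_l=q_l/|w^\top u_l|$, so that $\sum_{l\notin A}x_l^2\le1$. For $l\notin A$,
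$$\lambda_le^{-2|w^\top\mu_l|}=\psi\,s_l\,e^{-4\omega(s_l)/x_l}\le\psi\,x_l^2/16.$$
For $s_l\le1$, the inequality follows from $e^{-u}\le u^{-2}$. For $s_l>1$, first use $4\omega(s_l)/x_l\ge4/x_l+\log s_l$. Summing gives $\Psi\le\psi/2+\psi/16\le\psi$.

**Lower bound.** We use the following planar fact. If $\sum_l\gamma_l\ge\pi/2$, there are unit vectors $u_l$ in a plane such that every $x$ in that plane has $|u_l^\top x|\le\gamma_l\|x\|$ for some $l$. To see this, cover the circle of directions modulo $\pi$ by arcs of half-length $\gamma_l$, and take $u_l$ perpendicular to the midpoint of the $l$-th arc.

Suppose $F(\psi)\ge7$. If $\sum_{l:s_l>1}\omega(s_l)/R_l\ge\pi/2$, apply the planar fact to these indices with $\gamma_l=\omega(s_l)/R_l$. Every unit $w$ then has such an index with $|w^\top\mu_l|\le\omega(s_l)$. That index contributes at least $e^{-2}\psi$, as required.

Otherwise the indices with $s_l\le1$ contribute at least $7-\pi/2$ to $F$. For each $a\in\{1,\frac12,\frac14,\dots\}$, consider the class of indices with $a^2/4<s_l\le a^2$. For these, put $r_l=\min\{1,1/(aR_l)\}$. The $l$-th term of $F$ is at most $a^2r_l$.

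Split each class greedily into groups with $1\le\sum r_l<2$ and a remainder with $\sum r_l<1$. All remainders together contribute at most $4/3$ to $F$. If $a_f$ is the value of $a$ for group $f$, then
$$\sum_fa_f^2\ge\tfrac12\big(7-\tfrac\pi2-\tfrac43\big)\ge2.$$

Assign mutually orthogonal planes to the groups. In each plane, apply the planar fact with $\gamma_l=\pi r_l/2$. Place the remaining means in arbitrary directions.

Let $w$ be a unit vector. The groups on whose planes $w$ has a projection longer than $a_f$ satisfy $\sum a_f^2\le1$. Every other group has a member with $|w^\top\mu_l|\le a_fR_l\gamma_l\le\pi/2$ and $\lambda_l>\psi a_f^2/4$. Therefore $\Psi\ge e^{-\pi}\psi/4\ge\psi/100$. ∎

**The corollary.** We have $\omega(s)\le\sqrt s$, and $\omega(s)/\sqrt s$ is nonincreasing. For $\psi\le1$ these facts give
$$\omega(1/\psi)\,\Phi\le F(\psi)\le\Phi/\psi.$$
For the lower bound, apply Theorem 2 with $\psi=e^{-14/\Phi}$. For the upper bound, apply it with $\psi=2\Phi$ if $2\Phi\le1$. Otherwise the upper bound is trivial. ∎

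### D. Proof of the lower bound in Proposition 1

Let $w$ attain the minimum defining $\Psi$. Choose orthonormal vectors $w_2,\dots,w_K$ orthogonal to $w$ and to all the means. The orthogonal complement of the span of $w$, the means and $w_2,\dots,w_K$ has dimension $d'\ge d/2+16$. By the Varshamov–Gilbert bound [15], it contains a set $\Theta$ of at least $2^{d'/8}$ unit vectors at mutual distance at least $1/\sqrt2$.

Put $a=3\epsilon$ and $s=\sqrt{1-a^2}$. For $\theta\in\Theta$, define the orthonormal teacher
$$W_\theta=[\,sw+a\theta,\ w_2,\dots,w_K\,].$$
Distinct teachers are at distance greater than $2\epsilon$. Write $H_\theta=H(W_\theta;x)$. The divergence between the laws of one sample satisfies
$$\mathrm{KL}(\theta\,\|\,\theta')\le\mathbb E\Big[(H_\theta-H_{\theta'})^2\Big(\frac1{H_{\theta'}}+\frac1{1-H_{\theta'}}\Big)\Big].$$
Dropping the first neuron and using convexity, the second factor is at most
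$$\frac{K}{(K-1)^2}\sum_{j\ge2}\Big(\frac1{\phi(w_j^\top x)}+\frac1{\phi(-w_j^\top x)}\Big).$$
This variable is independent of $H_\theta-H_{\theta'}$, and its mean is at most $4(1+\sqrt e)$.

Within component $l$, write $x=\mu_l+g$ with $g\sim\mathcal N(0,I_d)$. Since $\phi'(u)\le e^{-|u|}$,
$$K|H_\theta-H_{\theta'}|\le a\,|(\theta-\theta')^\top g|\;e^{-s|w^\top\mu_l|+|w^\top g|+|\theta^\top g|+|\theta'^\top g|}.$$
Square and take expectations. By Jensen's inequality and $s\ge1-9\epsilon^2$,
$$\mathrm{KL}(\theta\,\|\,\theta')\le\frac{C\epsilon^2}{K^2}\sum_l\lambda_le^{-2s|w^\top\mu_l|}\le\frac{C\epsilon^2}{K^2}\Psi^{s}\le\frac{C\epsilon^2}{K^2}\Psi^{1-9\epsilon^2}.$$
An estimator with error at most $\epsilon$ identifies $\theta$. Fano's inequality [15] then requires $n\max\mathrm{KL}\ge\frac34\log|\Theta|-\log2\ge cd$. ∎

### E. Proof of the upper bound in Proposition 1

**Lemma 2.** *For all real $b$ and $b'$, we have $|m_k(b)|\le Ce^{-|b|}$ for $2\le k\le5$, and*
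$$\sum_{k=3}^5m_k(b)^2\ge c\,e^{-2|b|},\tag{6}$$
$$\sum_{k=2}^5\big(m_k(b)+m_k(b')\big)^2\ge c\,\big(e^{-|b|}+e^{-|b'|}\big)^2.\tag{7}$$

*Proof.* The first claim follows from $|\phi^{(k)}(u)|\le Ce^{-|u|}$. By dominated convergence, $e^{|b|}m_k(b)$ tends to $\sqrt e$ as $b\to-\infty$ and to $(-1)^{k-1}\sqrt e$ as $b\to+\infty$.

Let $f\not\equiv0$ be smooth with bounded derivatives and at most $r$ sign changes. Then $\mathbb E[f(G)P(G)]\ne0$ for a polynomial $P$ of degree at most $r$ with the same sign changes. By Gaussian integration by parts, $\mathbb Ef^{(i)}(G)\neq0$ for some $0\le i\le r$.

The function $\phi'''=\phi'(1-6\phi')$ changes sign twice, so the left side of (6) never vanishes. Together with the limits at $\pm\infty$, this proves (6).

For (7), put $z=u+(b+b')/2$ and $B=\cosh((b-b')/2)$. Then
$$\phi'(b+u)+\phi'(b'+u)=\frac{1+B\cosh z}{(B+\cosh z)^2}.$$
Its derivative is $\sinh z\,(B^2-2-B\cosh z)/(B+\cosh z)^3$, which has at most three sign changes. Hence the left side of (7) never vanishes.

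Suppose the ratio of the two sides of (7) tends to zero along a sequence. Pass to limits of $b$ and $b'$ in $[-\infty,\infty]$. Two finite limits contradict the preceding paragraph. Exactly one infinite limit contradicts (6). If both are infinite, then $(m_3(b)+m_3(b'))/(e^{-|b|}+e^{-|b'|})\to\sqrt e$, which is again a contradiction. ∎

**Step 1: accuracy of the tensors.** Integration by parts gives $\mathbb EZ_\tau=T_\tau(W^*)$. Put $h_l=\nabla^kp_l(a_1,\dots,a_k)/p_l$. Its second moment under $p_l$ is the permanent of the Gram matrix of the $a_i$, which is at most $k!$. By the Cauchy–Schwarz inequality,
$$\mathbb EZ_\tau^2\le\int\frac{\big(\sum_ls_l\sqrt{\lambda_l}\,p_lh_l\big)^2}{p}\le\sum_ls_l^2\int p_lh_l^2\le120.$$
Let $n\ge200d$. By the inequalities of Chebyshev and Hoeffding, each $\widehat T_\tau$ is within $C\sqrt{d/n}$ of $T_\tau(W^*)$, except with probability $e^{-25d}$. Since $|\mathcal T|\le4\cdot25^{6d}\le e^{21d}$, all these bounds hold together with probability at least $3/4$.

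On this event, write $W=W^*$ and $W'=\widehat W$. Then $|T_\tau(W)-T_\tau(W')|\le C\sqrt{d/n}$ on $\mathcal T$. A multilinear form in at most six unit vectors has supremum at most twice its maximum over $1/12$-nets. Take the supremum over $s$, and put $D_{k,l}=K\big(Q_{k,l}(W)-Q_{k,l}(W')\big)$. For $2\le k\le5$ and all unit $a_i$, we obtain
$$\sum_l\lambda_l\,D_{k,l}(a_1,\dots,a_k)^2\le\eta^2,\qquad\eta=CK\sqrt{d/n}.\tag{8}$$

**Step 2: directions up to sign.** The singular values of $W$ and $W'$ lie in $[1/\kappa,\kappa]$. Let $v_j$ and $v'_j$ be the columns of $W(W^\top W)^{-1}$ and $W'(W'^\top W')^{-1}$. These two matrices have operator norm at most $\kappa$.

Fix $j$, and write $w=w_j$, $v=v_j$ and $b_l=w^\top\mu_l$. Let $\delta=\min_{i,\pm}\|w\pm w'_i\|\le\sqrt2$. If $\delta>0$, we claim that there are unit vectors $a_2,a_3$ with
$$(a_2^\top w'_i)(a_3^\top w'_i)=0\ \text{ for all }i,\qquad|(a_2^\top w)(a_3^\top w)|\ge\frac{\delta}{12\kappa^4}.\tag{9}$$

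Write $w=W'\alpha+r$, with $r$ orthogonal to the columns of $W'$. If $\|r\|\ge\delta/3$, take $a_2=r/\|r\|$ and $a_3=w$.

Otherwise $\|r\|<1/2$, so $\|\alpha\|\ge1/(2\kappa)$. Put $\gamma^2=\|\alpha\|^2-\max_i\alpha_i^2$. The distance from $w$ to each line $\mathbb Rw'_i$ is at least $\delta/\sqrt2$. Hence $\|r\|+\kappa\gamma\ge\delta/\sqrt2$, which gives $\gamma\ge\delta/(3\kappa)$. For a uniformly random subset $I\subseteq[K]$,
$$\mathbb E\,\|\alpha_I\|^2\|\alpha_{I^c}\|^2=\tfrac14\sum_{i\ne i'}\alpha_i^2\alpha_{i'}^2\ge\tfrac14\|\alpha\|^2\gamma^2.$$
So some $I$ has $\|\alpha_I\|\,\|\alpha_{I^c}\|\ge\delta/(12\kappa^2)$. Let $a_2$ and $a_3$ be the normalizations of $\sum_{i\in I}\alpha_iv'_i$ and $\sum_{i\notin I}\alpha_iv'_i$. Each $w_i'$ is orthogonal to one of them. Also $a_2^\top w\ge\|\alpha_I\|/\kappa$ and $a_3^\top w\ge\|\alpha_{I^c}\|/\kappa$. This proves (9).

Now take $a_1=v/\|v\|$ and $a_4=a_5=w$. For $k=3,4,5$, only the neuron $w$ survives the contraction:
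$$D_{k,l}(a_1,\dots,a_k)=m_k(b_l)\,(a_2^\top w)(a_3^\top w)/\|v\|.$$
By (6), (8), (9) and $\sum_l\lambda_le^{-2|b_l|}\ge\Psi$,
$$\delta\le C\kappa^5\eta/\sqrt\Psi.\tag{10}$$

**Step 3: signs.** Let $n\ge C\kappa^{12}K^2d/(\epsilon^2\Psi)$ with $C$ large. Then (10) gives $\delta\le c_0\epsilon/\kappa$, where $c_0$ is as small an absolute constant as we wish.

Suppose that $\|w+w'_i\|=\delta$ for some $i$, and put $b'_l=w_i'^\top\mu_l$. For $2\le k\le5$,
$$D_{k,l}(v,v'_i,w,\dots,w)=m_k(b_l)\,v_i'^\top w-m_k(b'_l)\,(v^\top w'_i)(w^\top w'_i)^{k-2}.$$
Each of the three inner products equals $-1+O(\kappa\delta)$. Moreover, $m_k(-b)=(-1)^{k-1}m_k(b)$. The contraction therefore equals
$$-\big(m_k(b_l)+m_k(-b'_l)\big)+O(\kappa\delta)\big(e^{-|b_l|}+e^{-|b'_l|}\big).$$
For small $c_0$, (7) shows that its squares, summed over $k$, are at least $c\,e^{-2|b_l|}$. Then (8) gives $c\Psi\le4\kappa^4\eta^2$, which contradicts the choice of $n$.

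Hence every column of $W$ is within $c_0\epsilon/\kappa$ of a column of $W'$. Distinct columns of $W$ are at least $\sqrt2/\kappa$ apart, so this matching is a permutation. Therefore $\operatorname{dist}(W^*,\widehat W)\le\epsilon$. ∎
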